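# Normalized Polynomial Interpolation of Backoff Language Models is Efficient: A Classification of Elementary Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Heafield et al. (2016) showed that a log-linear interpolation of backoff models is again a backoff model, with cheap normalizers. We extend their theorem to a classification of all *elementary* interpolation rules: fixed, branch-free formulas built from arithmetic, exp and log. Suppose the components have $N$ distinct $n$-grams, closed under substrings, over $V$ words, and count exact real operations.

Every polynomial in log-linear products and log probabilities collapses in $O(N)$ time into one normalized model on the same $n$-grams, with $r\times r$ matrices as backoffs. We determine the smallest $r$. It is 1 only for log-linear interpolation, and no finite $r$ serves a non-polynomial elementary rule. Quotients of such polynomials, plus constant multiples of their logarithms, can still be normalized in $O(NV^{1-c})$ time, for some $c>0$ depending on the rule, if no denominator or argument of a logarithm vanishes. Every remaining elementary rule needs $\Omega(V^2)$ calls to exp and log for exact normalization, on bigram models with $N<2V$. This bound uses no complexity assumption. It also holds for log-linear interpolation with context-dependent weights.

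## 1 Introduction

Language models from several corpora are usually merged before deployment. We ask which ways of merging them can be carried out exactly and cheaply.

Take $k$ backoff models (Katz, 1987) over a shared vocabulary of $V\ge2$ words. Model $i$ has a set $G_i$ of seen $n$-grams. Writing $h'$ for the context $h$ without its first word,

$$p_i(x\mid h)=\begin{cases}\text{a stored value}&\text{if }hx\in G_i\\ b_i(h)\,p_i(x\mid h')&\text{otherwise,}\end{cases}$$

where $b_i(h)=1$ if $h\notin G_i$. Probabilities and backoffs are positive, and each $p_i(\cdot\mid h)$ sums to one. Each $G_i$ contains every word and, as in Heafield et al. (2016), every nonempty substring of its members. Let $G=\bigcup_iG_i$ and $N=|G|$.

Collect the log probabilities in a vector $\ell(x\mid h)\in\Delta=(-\infty,0)^k$ and the log backoffs in a vector $\beta(h)$. Then

$$\ell(x\mid h)=\beta(h)+\ell(x\mid h')\qquad\text{if }hx\notin G.\tag{1}$$

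An *elementary rule*, or simply a *rule*, is a positive function $f$ on $\Delta$ given by a formula in real constants, $+,-,\times,\div$, exp and log, each step of which is defined throughout $\Delta$. Rules are therefore real analytic. The interpolated model is

$$p_f(x\mid h)=\frac{f(\ell(x\mid h))}{Z(h)},\qquad Z(h)=\sum_xf(\ell(x\mid h)).$$

Log-linear interpolation (Klakow, 1998) is $f(s)=e^{\lambda\cdot s}$, and linear interpolation is $f(s)=\sum_i\lambda_ie^{s_i}$. Direct summation finds $Z$ in all seen contexts in $O(NV)$ time.

Two classes of rules will matter. An *exponential polynomial* is a finite real linear combination of terms

$$e^{\lambda\cdot s}\prod_is_i^{a_i},\qquad\text{that is,}\qquad\prod_ip_i^{\lambda_i}(\log p_i)^{a_i},$$

with real $\lambda_i$ and integers $a_i\ge0$. A rule of this form is *polynomial*. A rule is *quasi-rational* if there are exponential polynomials $P$ and $Q_0,\dots,Q_J\not\equiv0$ and real constants $c_j$ such that

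$$f=\frac P{Q_0}+\sum_{j=1}^Jc_j\log|Q_j|\tag{2}$$

wherever no $Q_j$ vanishes. The *rank* $r(f)$ is the dimension of the span of $f$ and its partial derivatives of all orders. It is finite for polynomial rules.

A backoff model of *width* $w$ stores a vector $v(x\mid h)\in\mathbb R^w$ for each listed $n$-gram, including all unigrams. For other $n$-grams it uses $v(x\mid h)=B(h)v(x\mid h')$, where the $w\times w$ matrix $B(h)$ is the identity if $h$ is unlisted. The probability is the sum of the coordinates of $v(x\mid h)$. Width 1 is an ordinary backoff model.

Table 1 states the results. Time means unit-cost real arithmetic, comparisons, exp and log, with constant-time links from each $hx\in G$ to $h$ and $h'x$. Constants may depend on $k$ and $f$, except in §4.2, but never on the order of the models.

| Rule | Example | Width needed on $G$ | Exact normalization |
|---|---|---|---|
| Log-linear | $p_1^{\lambda_1}p_2^{\lambda_2}$ | 1 | $O(N)$ |
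| Polynomial | $(\sqrt{p_1}+\sqrt{p_2})^2$ | exactly $r(f)$ (§3, §4) | $O(N)$ (§4.1) |
| Other quasi-rational | $p_1p_2/(p_1+p_2)$ | unbounded (§6.2) | $O(NV^{1-c})$ if no $Q_j$ vanishes on the input (§5) |
| Every other rule | $\sqrt{p_1^2+p_2^2}$ | unbounded (§6.2) | $\Theta(NV)$ at $N=2V-1$ (§6.3) |

Table 1: Worst-case costs for elementary rules. The first row is the theorem of Heafield et al. (2016).

We also improve the first row when there are many components, from order $kN$ operations to order $\sum_i|G_i|$ (§4.2).

## 2 Related Work

Heafield et al. (2016) proved that width 1 on $G$ suffices for log-linear interpolation and fails for linear interpolation. Our Theorems 1–3 contain their three theorems, and the construction in §4 follows theirs with matrices in place of scalars. Huang et al. (2020) obtained a similar closure result for minimum discrimination information adaptation. Svete et al. (2022) gave the subtractive recurrence for automata with failure arcs over any ring. We know of no earlier classification of interpolation rules by width or normalization cost.

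Linear interpolation with context-dependent weights (Liu et al., 2013) is commonly collapsed only approximately (Pusateri et al., 2019). Theorem 2 collapses it exactly at width $k$. For context-dependent log-linear weights, Heafield et al. remarked that each context would need its own normalization. Theorem 8 shows that no exact algorithm can substantially share this work.

The link between finite rank and exponential polynomials goes back to Levi-Civita (1913). Grouping terms and evaluating the groups by rectangular matrix multiplication, as in §5, is the method of Williams (2014).

The closest precedent for §6 is Shamos and Yuval (1976), who showed that the mean distance among points in the plane needs quadratically many square roots. Grigoriev et al. (1995) used Galois groups to bound exp–log computations of algebraic functions, and our algebraic case uses their idea. Our transcendental case rests on Ax (1971) and on the dimension counting familiar from Zilber (2005).

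Approximate sums are a different problem. In fixed dimension, softmax normalizers can be approximated in subquadratic time (Gupta et al., 2025; Huang and Chen, 2026). Our lower bounds concern exact values.

## 3 Narrow Models

All lower bounds for fixed rules use the bigram models in Table 2. The words are $0,1,\dots,m$ and the seen bigrams are $h\,0$ for $1\le h\le m$, so $V=m+1$ and $N=2m+1$. The free parameters are vectors $s_1,\dots,s_m\in\Delta$ and $t_1,\dots,t_m\in(-\infty,-\log m)^k$.

| Entry | Value in model $i$ |
|---|---|
| $p_i(x)$, $x\ge1$ | $e^{t_{x,i}}$ |
| $p_i(0)$ | $1-\sum_xe^{t_{x,i}}$ |
| $b_i(h)$, $h\ge1$ | $e^{s_{h,i}}$ |
| $p_i(0\mid h)$, $h\ge1$ | $1-e^{s_{h,i}}\sum_xe^{t_{x,i}}$ |

Table 2: Counterexample family. All other backoffs are 1.

These models are positive and normalized, and $\ell(x\mid h)=s_h+t_x$ for $h,x\ge1$.

**Theorem 1.** *Let $f$ be a rule, $w<r(f)$ and $m>w$. For some parameters in Table 2, every model of width $w$ that encodes $p_f$ lists at least $m^2/(w+1)^2$ bigrams.*

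*Proof.* Put $\rho=w+1$. Suppose $\det[f(s_h+t_x)]_{h,x\le\rho}$ vanished for all parameters. Then the translates $f(\cdot+t)$, for $t$ in the permitted open set, would span a space of dimension below $\rho$. A finite-dimensional function space is closed under pointwise limits, so it would contain all derivatives of these translates. Analyticity would give $r(f)<\rho$, a contradiction.

Each $\rho\times\rho$ minor of $[f(s_h+t_x)]_{h,x\le m}$ is thus a nonzero analytic function on a connected set. Choose parameters at which none vanishes. Dividing row $h$ by $Z(h)$ preserves this property.

If a $\rho\times\rho$ submatrix contained no listed bigram, its entries would be $\mathbf 1^\top B(h)v(x)$ and its rank would be at most $w$. So each of the $\binom m\rho^2$ submatrices contains a listed bigram. One bigram lies in $\binom{m-1}{\rho-1}^2$ of them, which gives the bound $m^2/\rho^2$. ∎

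Rank 1 means $\partial_if=\lambda_if$ for all $i$, so $f$ is a multiple of $e^{\lambda\cdot s}$. Log-linear interpolation is therefore the only rule that always yields an ordinary backoff model of subquadratic size. Linear interpolation with positive weights has rank $k$.

## 4 Offline Polynomial Interpolation

Let $\Phi$ be an $r$-dimensional space of exponential polynomials that is closed under partial derivatives. Write a basis as a column vector $\varphi$. Then $\partial_i\varphi=D_i\varphi$ for constant matrices $D_i$. Solving this equation along a segment gives

$$\varphi(s+t)=A(s)\varphi(t),\qquad A(s)=\exp\Big(\sum_is_iD_i\Big),\tag{3}$$

for all $s,t\in\mathbb R^k$. To compute $A(s)$ in constant time, fix $r$ points $t$ at which the vectors $\varphi(t)$ are independent and solve (3).

We allow each context $h\in G\cup\{\epsilon\}$ to have its own rule $f_h=c_h^\top\varphi$ in $\Phi$. An unseen context inherits $c_h=c_{h'}$. A single polynomial rule $f$ is the case where all $f_h=f$ and $\Phi$ is spanned by $f$ and its derivatives, so that $r=r(f)$.

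For $h\in G\cup\{\epsilon\}$, choose an invertible matrix $C(h)$ with $\mathbf 1^\top C(h)=c_h^\top/Z(h)$. This is possible because $c_h\ne0$. For unseen $h$, put $C(h)=C(h')$. The offline model lists $G$ and stores

$$v(x\mid h)=C(h)\,\varphi(\ell(x\mid h)),\qquad B(h)=C(h)\,A(\beta(h))\,C(h')^{-1}.\tag{4}$$

**Lemma 1.** *If $h$ is nonempty and unseen, then $Z(h)=Z(h')$ and (4) gives $B(h)=I$.*

*Proof.* We have $\beta(h)=0$, and no $hx$ is seen. By (1), $\ell(\cdot\mid h)=\ell(\cdot\mid h')$. The two contexts also share a rule, so their normalizers agree. Finally, $A(0)=I$ and $C(h)=C(h')$. ∎

**Theorem 2.** *This model of width $r$ returns $f_h(\ell(x\mid h))/Z(h)$ for every word $x$ and context $h$.*

*Proof.* We show by induction on $|h|$ that every query produces the vector $C(h)\varphi(\ell(x\mid h))$. If $hx\in G$, which covers $h=\epsilon$, that vector is stored. Otherwise the query backs off. By Lemma 1, formula (4) describes $B(h)$ whether or not $h$ is listed. The query therefore produces

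$$B(h)C(h')\varphi(\ell(x\mid h'))=C(h)A(\beta(h))\varphi(\ell(x\mid h'))=C(h)\varphi(\ell(x\mid h)),$$

using (3) and (1). Lemma 1 also extends $\mathbf 1^\top C(h)=c_h^\top/Z(h)$ to every $h$. Summing coordinates finishes the proof. ∎

### 4.1 Normalizing in Linear Time

We sum the whole basis over the vocabulary. Let $z(h)=\sum_x\varphi(\ell(x\mid h))$, so that $Z(h)=c_h^\top z(h)$.

**Theorem 3.** *For nonempty $h$,*

$$z(h)=\sum_{x:\,hx\in G}\varphi(\ell(x\mid h))+A(\beta(h))\Big(z(h')-\sum_{x:\,hx\in G}\varphi(\ell(x\mid h'))\Big).$$

*Consequently, for fixed $\Phi$, the offline model can be built in $O(N)$ time.*

*Proof.* The large parenthesis is the sum of $\varphi(\ell(x\mid h'))$ over those $x$ with $hx\notin G$. By (1) and (3), multiplying by $A(\beta(h))$ turns each such term into $\varphi(\ell(x\mid h))$. This proves the recurrence.

Compute $\ell(x\mid h)$ for $hx\in G$ in order of length. Each coordinate is either stored or obtained from $h'x\in G$ by one backoff. Sum $z(\epsilon)$ directly and apply the recurrence in order of length. Each $n$-gram appears once as a context and in at most two sums. Formula (4) takes constant time per entry. ∎

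### 4.2 Many Components

The pipeline of Heafield et al. attaches a vector of $k$ backoff requests to every $n$-gram of $G$, so its work is at least of order $kN$. The input has only $M=\sum_i|G_i|$ entries, which can be smaller by a factor of nearly $k$.

**Theorem 4.** *If the rule $f$ is a linear combination of $r$ log-linear products, an exact model of width $r$ on $G$, with diagonal backoffs, can be built in $O(rM)$ time. The constant is absolute.*

*Proof.* Combine terms with equal exponents, take the nonzero terms as the basis, and set $C(h)=I/Z(h)$. All matrices are diagonal, so the recurrence and (4) cost $O(rN)$ once the products are known.

For each exponent vector $\lambda$, we use the exponential form of a backoff model (see Chen, 2009):

$$\lambda\cdot\beta(h)=\sum_{i:\,h\in G_i}\lambda_i\beta_i(h),$$

$$\lambda\cdot\ell(x\mid h)=\lambda\cdot\beta(h)+\lambda\cdot\ell(x\mid h')+\sum_{i:\,hx\in G_i}\lambda_i\big(\ell_i(x\mid h)-\beta_i(h)-\ell_i(x\mid h')\big).$$

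The omitted terms are zero. By substring closure, every value in an included term comes from an entry stored in model $i$. Unigrams cost $O(kV)=O(M)$, and each input entry contributes at most one term to each sum. Each $\lambda$ therefore costs $O(M)$. ∎

## 5 Quasi-Rational Interpolation

For any rule, one table on $G$ holding $\ell$, $\beta$ and $Z$ answers queries in constant time per backoff step. The expense lies in finding $Z$. We split this task into blocks and then evaluate each block faster than its terms can be listed.

### 5.1 Splitting into Blocks

Put $\sigma(\epsilon)=0$ and $\sigma(h)=\sigma(h')+\beta(h)$. For $ux\in G$, put $\tau(ux)=\ell(x\mid u)-\sigma(u)$. Say that $h$ *uses* $ux$ if $u$ is the longest suffix of $h$ with $ux\in G$. In that case, repeating (1) gives

$$\ell(x\mid h)=\sigma(h)+\tau(ux).$$

Thus $Z(h)$ is the sum of $f(\sigma(h)+\tau(e))$ over the $V$ entries $e$ that $h$ uses.

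**Lemma 2.** *In $O(N\log V)$ time, the pairs $(h,e)$ in which $h\in G\cup\{\epsilon\}$ uses $e$ can be partitioned into Cartesian products. Their side lengths are at most $V$ and add up to $O(N\log V)$.*

*Proof.* The contexts form a tree in which $h'$ is the parent of $h$. Number them in preorder. By substring closure, the users of $ux$ are the subtree of $u$, minus the subtrees of those children $au$ with $aux\in G$. The number of intervals in this set is at most one more than the number of such children. Over all entries there are at most $2N$ intervals, and one traversal finds them.

Cut the order into chunks of $V$ contexts. There are at most $N/V$ cuts, and each splits at most $V$ intervals, leaving at most $3N$ intervals. Build a balanced binary tree over each chunk. Write each interval as a disjoint union of $O(\log V)$ nodes and assign its entry to those nodes.

Each node now gives a product of its contexts and its entries. It has at most $V$ entries because each of its contexts uses all of them. Each context lies in $O(\log V)$ nodes, so the total side length is as claimed. ∎

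### 5.2 Evaluating a Block

Let $f$ have the form (2). Let $\varphi$ be a basis for the span of $P,Q_0,\dots,Q_J$ and all their derivatives, and let $D$ be its length. We use the theorem of Coppersmith (1982): for every $\eta>0$, an $a\times a^{0.17}$ matrix and an $a^{0.17}\times a$ matrix can be multiplied in $O(a^{2+\eta})$ operations.

**Lemma 3.** *Given at most $a$ vectors $\sigma$ and at most $a$ vectors $\tau$, with every $\sigma+\tau\in\Delta$ and every $Q_j(\sigma+\tau)\ne0$, all sums $\sum_\tau f(\sigma+\tau)$ can be computed in $O(a^{2-1/(7D)+\eta})$ time, for any fixed $\eta>0$.*

*Proof.* By (3), for fixed $\tau$, each of $P(\sigma+\tau)$ and $Q_j(\sigma+\tau)$ is a linear form in $u=\varphi(\sigma)$. Divide the vectors $\tau$ into groups of $\gamma=\lceil a^{1/(7D)}\rceil$, the last possibly smaller. For each group, expand

$$\prod_\tau Q_j(\sigma+\tau)\quad(0\le j\le J),\qquad\sum_\tau P(\sigma+\tau)\prod_{\tau'\ne\tau}Q_0(\sigma+\tau')$$

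as polynomials in $u$. Their values give the group's sum with one division and $J$ logarithms.

These polynomials involve at most $(\gamma+1)^D=O(a^{1/7})$ monomials. Expanding them one $\tau$ at a time costs $O(a^{8/7})$ in total. So does evaluating every monomial at every $u$.

Let $a'=\lceil a/\gamma\rceil=\Omega(a^{6/7})$. Evaluating all the polynomials is a product of an $a\times O(a^{1/7})$ matrix and an $O(a^{1/7})\times O(a')$ matrix. The inner dimension is $O((a')^{1/6})$, and $1/6<0.17$. Hence $O(\gamma)$ applications of Coppersmith's theorem suffice, at total cost $O(a^{2+\eta}/\gamma)$. Combining the groups costs $O(aa')$. ∎

**Theorem 5.** *Let $f$ be a quasi-rational rule, and suppose $Q_j(\ell(x\mid h))\ne0$ for all $j,x,h$. All normalizers can be computed exactly in $O(NV^{1-1/(8D)})$ time.*

*Proof.* Cut a block with sides $a\le b\le V$ into $O(b/a)$ pieces with sides at most $a$. By Lemma 3, the block costs $O(bV^{1-1/(7D)+\eta})$. Sum over the blocks of Lemma 2 with $\eta<1/(56D)$, which absorbs the factor $\log V$. An unseen context has the normalizer of its longest suffix in $G\cup\{\epsilon\}$. ∎

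## 6 The Remaining Rules

We now show that neither class can be enlarged. An algorithm may find a sum without computing its terms. However, the field generated by its intermediate values is closed under differentiation, and differentiating the sum isolates each term. We bound the number of calls needed to generate that field.

### 6.1 Fields Generated by Programs

Suppose a deterministic algorithm halts, with no undefined step, on every input in a nonempty open set. At each comparison, restrict the inputs to a smaller closed ball on which the outcome is constant. Such a ball exists by continuity. The nested balls share a point, where the algorithm halts, so this process ends. Inside the last ball the algorithm is a branch-free *program*, and its values are real analytic functions.

Let $\Omega\subseteq\mathbb R^\nu$ be open and connected. We work in the fraction field of the complex-valued real analytic functions on $\Omega$. Its constants under partial differentiation are $\mathbb C$.

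A *space* is a $\mathbb Q$-vector space $U$ of analytic functions that contains $\mathbb C$ and the $\nu$ coordinates, with $\dim U:=\dim_{\mathbb Q}(U/\mathbb C)$ finite. Let $K(U)$ be the field generated by all $y$ and $e^y$ with $y\in U$. Let $\operatorname{td}U$ be its transcendence degree over $\mathbb C$.

Ax (1971, Theorem 3) proved that if $y_1,\dots,y_d$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d$ plus the rank of the Jacobian of the $y_j$. For spaces this says

$$\operatorname{td}U\ge\dim U+\nu.\tag{5}$$

Call $U$ *tight* if equality holds. The *space of a program* is spanned by $\mathbb C$, the coordinates, the arguments of its exp calls and the results of its log calls. Its members are real up to additive constants.

**Lemma 4.** *If a program makes $T$ calls to exp and log, its space $U$ is tight and $\dim U\le\nu+T$. The field $K(U)$ contains every computed value and is closed under partial derivatives.*

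*Proof.* Use induction on the calls. Initially $\dim U=\nu$ and $\operatorname{td}U\le2\nu$. A call adds a function $y$ such that $y$ or $e^y$ already lies in $K(U)$. If $y\in U$, nothing changes. Otherwise the dimension grows by one and the transcendence degree by at most one, so (5) preserves tightness. In either case $\partial y=\partial(e^y)/e^y$ lies in the old field, so the new field is closed under derivatives. Arithmetic stays inside the field. ∎

**Lemma 5.** *Let $U$ and $W$ be tight.*

*(a) If $y$ is analytic and $y,e^y\in K(U)$, then $y\in U$.*

*(b) Every element of $K(U)\cap K(W)$ is algebraic over $K(U\cap W)$.*

*Proof.* For (a), the space $U+\mathbb Qy$ has the same transcendence degree as $U$. By (5), its dimension cannot be larger.

If (b) failed, $K(U)$ and $K(W)$ would share a subfield of transcendence degree $\operatorname{td}(U\cap W)+1$. Their compositum is $K(U+W)$. Tightness and (5) for $U\cap W$ would give

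$$\operatorname{td}(U+W)\le\operatorname{td}U+\operatorname{td}W-\operatorname{td}(U\cap W)-1\le\dim(U+W)+\nu-1,$$

contradicting (5). ∎

### 6.2 Unbounded Width

**Theorem 6.** *A rule of finite rank is polynomial. Hence, for every other rule and every fixed width, exact collapse needs $\Omega(N^2)$ $n$-grams in the worst case.*

*Proof.* A basis $\varphi$ for the span of $f$ and its derivatives satisfies $\partial_i\varphi=D_i\varphi$ with commuting constant matrices. Solving gives $f=\sum_\mu P_\mu(s)e^{\mu\cdot s}$, with distinct $\mu\in\mathbb C^k$ and nonzero complex polynomials $P_\mu$. We must show that each $\mu$ is real.

Fix $\mu$. For every other exponent $\mu'$, choose $i$ with $\mu'_i\ne\mu_i$ and apply a high power of $\partial_i-\mu'_i$. This removes the $\mu'$ term and leaves the $\mu$ term nonzero. By Lemma 4, it follows that $e^{\mu\cdot s}\in K(W)$, where $W$ is the space of the formula for $f$. Lemma 5(a) gives $\mu\cdot s\in W$, so $\mu$ is real. Taking real parts of the $P_\mu$ shows that $f$ is polynomial. The second claim follows from Theorem 1. ∎

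### 6.3 Quadratic Normalization

Let $\mathcal R$ be the field of quotients of exponential polynomials on $\Delta$, and let $\mathcal R_{\mathbb C}=\mathcal R(\sqrt{-1})$.

We use Liouville's theorem for several derivations (Rosenlicht, 1976). Let $K$ be a differential field of characteristic zero. Suppose $f$ lies in an extension obtained by successively adjoining exponentials, logarithms or algebraic elements, with no new constants. If every $\partial_if$ lies in $K$, then there are constants $c_j$ and elements $R_j\in K$ such that, for all $i$,

$$\partial_if=\partial_iR_0+\sum_{j\ge1}c_j\,\partial_iR_j/R_j.$$

**Lemma 6.** *A rule whose first partial derivatives all lie in $\mathcal R_{\mathbb C}$ is quasi-rational.*

*Proof.* The derivatives are real, so they lie in $\mathcal R$. The formula for $f$ extends $\mathcal R$ by real exponentials and logarithms, and the constants remain $\mathbb R$. Apply Liouville's theorem and split each $R_j$ into numerator and denominator. This gives an expression of the form (2) whose difference from $f$ has zero gradient wherever no $Q_j$ vanishes.

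Join any two such points by a segment with parameter $\theta$. The $Q_j$ have finitely many zeros on it. Near such a zero $\theta_0$, the difference is a meromorphic function plus $c\log|\theta-\theta_0|$ for some constant $c$. Its derivative is zero and has residue $c$. So $c=0$, and the meromorphic function is constant across $\theta_0$. The difference is therefore a single constant, which we absorb into $P/Q_0$. ∎

**Theorem 7.** *Let $f$ be a rule that is not quasi-rational. Any deterministic algorithm that reads the models of Table 2 and outputs the exact values $p_f(0\mid h)$, $1\le h\le m$, makes $\Omega(m^2)$ calls to exp and log on some input. This holds even if arithmetic and comparisons are free and the algorithm need only work on some nonempty open set of parameters.*

*Proof.* Take the $\nu=2km$ coordinates of the $s_h$ and $t_x$ as inputs. With $O(m)$ extra calls, we can build the models, run the algorithm, and compute

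$$S_h=f(\ell(0\mid h))\Big(\frac1{p_f(0\mid h)}-1\Big)=\sum_{x=1}^mf(s_h+t_x).$$

Restrict to a ball $\Omega$ on which this computation is a program, with $T$ calls and space $U$. It suffices to show $T=\Omega(m^2)$.

By Lemma 6, some first derivative $g=\partial_if$ lies outside $\mathcal R_{\mathbb C}$. Any differential field containing the outputs contains all $m^2$ functions

$$g_{hx}=\partial S_h/\partial t_{x,i}=g(s_h+t_x).$$

**Case 1: $g$ is transcendental over $\mathcal R_{\mathbb C}$.** Let $W_{hx}$ be the space of the program that evaluates the formula for $f$ at $s_h+t_x$. Each member is a real analytic function of $s_h+t_x$, plus a real linear form and a constant. By Lemmas 4 and 5(b), $g_{hx}$ is algebraic over $K(U\cap W_{hx})$.

Suppose every member of $U\cap W_{hx}$ were affine. Then $g_{hx}$ would satisfy a nonzero polynomial equation whose coefficients are complex linear combinations of exponential polynomials in the inputs. Freeze all inputs except $s_h$ at a point where some coefficient is nonzero, and translate by $t_x$. The result is a nontrivial equation for $g$ over $\mathcal R_{\mathbb C}$. It holds on an open set and hence on $\Delta$, a contradiction.

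So $U\cap W_{hx}$ contains a non-affine function $y_{hx}$. Because its non-affine part depends only on $s_h+t_x$, some mixed derivative $\partial^2/\partial s_{h,j}\,\partial t_{x,j'}$ does not annihilate it. That derivative annihilates all affine functions and the functions chosen for all other pairs. The $y_{hx}$ are thus linearly independent modulo affine functions. Hence $\dim U\ge\nu+m^2$, and Lemma 4 gives $T\ge m^2$.

**Case 2: $g$ is algebraic over $\mathcal R_{\mathbb C}$.** Let $\Psi$ be its monic minimal polynomial, of degree $d\ge2$. Choose a basis $\mu_1,\dots,\mu_l$ for the additive group generated by the exponent vectors in its coefficients. The functions $s_1,\dots,s_k,e^{\mu_1\cdot s},\dots,e^{\mu_l\cdot s}$ of $s\in\Delta$ are algebraically independent, since distinct exponentials are linearly independent over polynomials. They generate the function field $\mathbb C(X)$ of the group $X=\mathbb C^k\times(\mathbb C^*)^l$. Adding arguments corresponds to the group operation.

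*The splitting field of $\Psi$ over $\mathbb C(X)$ ramifies along some irreducible hypersurface $H\subset X$.* We use purity of the branch locus and the Riemann existence theorem (Grothendieck, 1971, Exposés X and XII). Since $\pi_1(X)=\mathbb Z^l$, they imply that a finite extension of $\mathbb C(X)$ unramified along all hypersurfaces of $X$ embeds in the extension generated by $q$th roots of the last $l$ coordinates, for some $q$. These roots $e^{\mu_j\cdot s/q}$ lie in $\mathcal R_{\mathbb C}$. Without ramification, $\Psi$ would therefore split over $\mathcal R_{\mathbb C}$, which it does not.

*The $g_{hx}$ generate an extension of large degree.* Let $E=\mathbb C(X^{2m})$ be the field generated by the inputs and all $e^{\mu_j\cdot s_h}$ and $e^{\mu_j\cdot t_x}$. Let $\pi_{hx}:X^{2m}\to X$ multiply the factors belonging to $s_h$ and $t_x$. Then $g_{hx}$ is a root of the pullback $\pi_{hx}^*\Psi$. Write $L_{hx}$ for its splitting field over $E$.

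After an automorphism of $X^{2m}$, the map $\pi_{hx}$ is a projection onto one factor. So $\pi_{hx}^*\Psi$ is irreducible over $E$, and $L_{hx}$ ramifies along the irreducible hypersurface $H_{hx}=\pi_{hx}^{-1}(H)$. The map belonging to any other pair sends $H_{hx}$ onto $X$, since one of its two factors is unconstrained. Its pulled-back polynomial has regular coefficients and nonzero discriminant at the generic point of $H_{hx}$, so its splitting field is unramified there.

The compositum of these other splitting fields is Galois over $E$ and unramified along $H_{hx}$. It cannot contain $g_{hx}$, because it would then contain $L_{hx}$. Adjoining the $g_{hx}$ one at a time therefore gives

$$[E(\text{all }g_{hx}):E]\ge2^{m^2}.\tag{6}$$

*Each call makes bounded progress.* Let $E=E_0\subseteq\dots\subseteq E_T$ adjoin the results of the calls in order. These are differential fields with constants $\mathbb C$. Suppose a result $\theta$ is algebraic, of degree $e$, over the preceding field. If $\theta$ is a logarithm, its derivatives lie in that field, and taking traces shows that $e\theta-\operatorname{Tr}\theta$ is constant. The step is then trivial. If $\theta$ is an exponential, each $\partial\theta/\theta$ lies in that field, and taking norms shows that $\theta^e/\operatorname{Norm}\theta$ is constant. The step is then cyclic Galois, since all roots of unity are present.

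Let $L$ be the compositum of all $L_{hx}$, and view $\Gamma_j=\operatorname{Gal}(LE_j/E_j)$ as a subgroup of $\Gamma_0$. The group $\Gamma_0$ embeds in a product of symmetric groups on $d$ letters, so every element has order dividing $d!$. A transcendental step leaves $\Gamma_j$ unchanged. A cyclic step replaces it by a normal subgroup with cyclic quotient, whose order is at most $d!$. Finally, $\Gamma_T$ fixes every $g_{hx}$, since these lie in $E_T$. By (6),

$$(d!)^T\ge[\Gamma_0:\Gamma_T]\ge2^{m^2}.$$

Thus $T\ge m^2/\log_2(d!)$, where $d$ depends only on $f$. ∎

The theorem counts preprocessing and $m$ queries together, so it applies to every offline format. It also survives the exclusion of zeros made in Theorem 5. On generic inputs from Table 2, a rule can therefore be normalized exactly in $o(V^2)$ time if and only if it is quasi-rational.

### 6.4 Context-Dependent Weights

Theorem 2 lets the coefficients of a polynomial rule vary with the context at no extra asymptotic cost. Varying the exponents is expensive.

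**Theorem 8.** *Suppose one unigram model on $m+1$ words is raised to a power $\theta_h$, given as input, in each of $m$ contexts. Computing the exact normalized probability of one fixed word in all these contexts requires at least $m^2-m$ calls to exp and log in the worst case.*

*Proof.* From inputs $t_1,\dots,t_m$, use $m$ calls to build the model proportional to $(1,e^{t_1},\dots,e^{t_m})$. The reciprocal of the probability of word 0 in context $h$ is $1+\sum_xe^{\theta_ht_x}$. Let $U$ be the space of the resulting program on a ball. Differentiating in $t_x$ and dividing by $\theta_h$ shows that $e^{\theta_ht_x}\in K(U)$. Lemma 5(a) gives $\theta_ht_x\in U$. These $m^2$ products are linearly independent modulo affine functions, so Lemma 4 requires $m^2$ calls in total. ∎

## 7 Examples

One family contains both the power means (Amari, 2007), where $q=1/\alpha$, and linear interpolation followed by sharpening or softening, where $\alpha=1$.

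**Corollary 1.** *Let $k\ge2$, $\lambda_i>0$ and $\alpha,q\ne0$, and interpolate by $(\sum_i\lambda_ip_i^\alpha)^q$.*

1. *If $q$ is a positive integer, the optimal width is $\binom{q+k-1}{k-1}$ and exact collapse takes $O(N)$ time.*
2. *If $q$ is a negative integer, no fixed width suffices on $G$, but exact normalization takes $O(NV^{1-c})$ time for some $c>0$.*
3. *Otherwise, exact normalization needs $\Omega(V^2)$ operations on some models with $N<2V$.*

*Proof.* Write $f=Q^q$ with $Q=\sum_i\lambda_ie^{\alpha s_i}>0$. For a positive integer $q$, expansion gives $\binom{q+k-1}{k-1}$ distinct exponentials, and the derivatives of $f$ span them all. For a negative integer $q$, the rule has the form (2) with a positive denominator.

Conversely, suppose $f$ is quasi-rational. Then $f=(\alpha q)^{-1}\sum_i\partial_if$ lies in $\mathcal R$. Fix generic real $s_2,\dots,s_k$. As a function of $s_1$, $f$ extends meromorphically to $\mathbb C$. Its logarithmic derivative $q\,\partial_1Q/Q$ has residue $q$ at each complex zero of $Q$, and such zeros exist. Hence $q$ is an integer. If $f$ is polynomial, the extension is entire and $q$ is positive. Theorems 1–3 and 5–7 now apply. ∎

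Thus the arithmetic mean can be normalized exactly in linear time and the harmonic mean in subquadratic time, while the root mean square needs quadratic time.

## 8 Conclusion

Log-linear interpolation is the rank-one case of a general collapse theorem. Among elementary rules, exactly the polynomial ones collapse onto the union of $n$-grams at bounded width, and the optimal width is their rank. On generic inputs, exactly the quasi-rational ones can be normalized faster than by direct summation in the worst case.

The best exponent for quasi-rational rules remains open. We have not treated rules with branches, such as the maximum, and we have not analyzed rounding error or run experiments.
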